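# How Many Gradients May Be Wrong? Sharp Dimension-Free Bounds for an Inexact Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact proximal gradient algorithm with line search solves convex composite problems from approximate gradients and exact function values. Its known $o(1/k)$ rate assumes summable gradient errors and step sizes bounded away from zero. We drop both conditions on a set $B$ of iterations, where the supplied gradient may be arbitrary, and determine how large $B$ can be. Let $b_k$ count the elements of $B$ below $k$. First, if $\sum b_k^2/k^3<\infty$, the $o(1/k)$ rate and weak convergence of the iterates persist in every Hilbert space, without a Lipschitz assumption. Second, when the gradient is 1-Lipschitz and exact outside $B$, and the first iteration is not in $B$, we compute the exact worst-case error after $N$ steps over all dimensions. A linear program in $N+1$ variables attains it. Third, whenever the series diverges, we construct a problem in $\ell^2$ on which the iterates are unbounded and the error is not $O(1/k)$. For adversarial failures that occur independently with nonincreasing probabilities $\lambda_k$, the corresponding criterion is $\sum\lambda_k^2/k<\infty$.

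**Keywords:** proximal gradient algorithm, line search, inexact gradient, lower bound, exact worst case

## 1. Introduction

Consider the convex optimization problem

$$\min_x F(x):=f(x)+h(x),\tag{1}$$

where $f$ is differentiable and $h$ may be nonsmooth. When $f$ is an average of many terms, its gradient is often estimated from a subsample. The paper [1] inserts such estimates into a line search of Bello Cruz and Nghia [2]. Under a decay condition that makes the gradient errors summable, it proves convergence of the iterates. When the step sizes are also bounded away from zero, it proves $F(x^k)-\min F=o(1/k)$.

The sampling lemma in [1] guarantees an accurate gradient only with probability $1-\lambda$, whereas the theorems need control of every error. On the other hand, the line search uses exact values of $F$, so even a wrong gradient cannot increase the objective. This raises the question of how many wrong gradients the line search can absorb.

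In 2011, Schmidt, Le Roux and Bach [3] obtained the rate $O(1/k)$ with a fixed step and summable errors. In 2018, Cartis and Scheinberg [4] allowed arbitrary errors with a fixed probability and showed that this changes the complexity only by a constant factor. Their convex result, like its extension in [5], assumes bounded level sets or bounded iterates. In 2024, Nguyen, Scheinberg and Tran [6] obtained bounds for (1) in terms of the initial distance, but they require the mean square error to decay at every iteration. Exact worst-case analysis was developed in [7] [8] [9], and gives the constant $1/(4N)$ for the proximal gradient method with exact gradients. Vernimmen and Glineur [10] carry it over to gradient descent with bounded relative errors.

In this paper nothing is assumed about the iterations in a set $B$, and level sets may be unbounded. Call $B$ *thin* if $\sum b_k^2/k^3<\infty$. We prove the following.

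1. If $B$ is thin, and outside $B$ the errors are summable and the steps are bounded below, then the iterates converge weakly and the rate is $o(1/k)$ (Theorem 1).
2. If $\nabla f$ is 1-Lipschitz and exact outside $B$, and $0\notin B$, the worst-case error over all dimensions is given by an explicit formula (Theorem 2). To our knowledge, no exact bound was known when some gradients are arbitrary.
3. For every set that is not thin, both conclusions of Theorem 1 fail in $\ell^2$, and no dimension-free $O(1/N)$ bound holds in $\mathbb R^m$ (Theorem 3).

For example, about $k/(\ln k)^p$ of the first $k$ gradients may be arbitrary exactly when $p>1/2$. Our examples choose the wrong gradients adversarially, and their dimension grows with the number of steps.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $f,h:H\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, and $f$ is differentiable on an open set containing $\operatorname{dom}h$. The solution set $S_*$ of (1) is nonempty and $F_*=\min F$. Intervals of indices contain only integers, and $(\cdot)_+$ is the coordinatewise positive part.

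**Definition 1.** The proximal operator is $\operatorname{prox}_h=(\mathrm{Id}+\partial h)^{-1}$. Thus $z-\operatorname{prox}_h(z)\in\partial h(\operatorname{prox}_h(z))$.

**Lemma 1** ([11], Theorem 2.1.5). If $f:\mathbb R^m\to\mathbb R$ is convex with 1-Lipschitz gradient, then for all $x,y$,

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2 .$$

Consequently $\mathrm{Id}-\nabla f$ is nonexpansive.

**Lemma 2** ([12], Theorem 5.33). Let $S\ne\emptyset$. Suppose that for each $z\in S$ there is a summable sequence $\sigma_k\ge0$ with $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\sigma_k$. If all weak sequential cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.

**Definition 2.** For $B\subset\{0,1,2,\dots\}$ put

$$b_k=|B\cap[0,k)|,\qquad u_k=k-b_k,\qquad v_k=k+b_k .$$

The set $B$ is *thin* if $\sum_{k\ge1}b_k^2/k^3<\infty$. When $0\notin B$ and $N\ge1$, define for $t>0$

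$$\psi_N(t)=\min_{\substack{0\le k\le N\\ u_k<t}}\Big(\frac1{t-u_k}+\frac1{t+v_k}\Big),\qquad \Phi_N(t)=\int_0^t\Big(\frac2s-\psi_N(s)\Big)ds,\tag{2}$$

and $\Psi_N(t)=t^{-2}e^{\Phi_N(t)}$. We also write $Q_k(t)=(t-u_k)(t+v_k)=(t+b_k)^2-k^2$.

The term $k=0$ shows that the integrand in (2) is nonnegative. It vanishes on $(0,1]$, because $u_k\ge1$ for $k\ge1$.

**Lemma 3.** Let $0\notin B$.

(i) $\Psi_N$ decreases continuously from $+\infty$ to $0$. For each $k\le N$, the product $\Psi_NQ_k$ is nondecreasing on $(u_k,\infty)$.

(ii) For each $t^*>u_N$ there are numbers $t_0\le\dots\le t_N=t^*$ such that $\Psi_N(t_0)t_0^2=1$ and, for $k<N$,

$$t_k>u_{k+1},\qquad \Psi_N(t_k)Q_{k+1}(t_k)=\Psi_N(t_{k+1})Q_{k+1}(t_{k+1}).\tag{3}$$

(iii) If $B$ is not thin, then $\Phi_N(2N)\to\infty$.

**Proof.** The $k$-th term in the minimum (2) is $Q_k'/Q_k$, and

$$\frac2t-\frac{Q_k'(t)}{Q_k(t)}=\frac{2(b_kt-u_kv_k)}{tQ_k(t)}.\tag{4}$$

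(i) By (4), $\Phi_N$ is bounded for fixed $N$. The claims follow from $(\ln\Psi_N)'=-\psi_N$ and $0<\psi_N\le Q_k'/Q_k$.

(ii) For $j<k$ and $t>u_k$, the difference $Q_k'/Q_k-Q_j'/Q_j$ has the sign of

$$(u_k-u_j)\frac{(t+v_j)(t+v_k)}{(t-u_j)(t-u_k)}-(v_k-v_j),$$

which is nonincreasing in $t$. Hence the largest index $k(t)$ attaining the minimum in (2) is nondecreasing in $t$. Put $t_k=\sup\{t\le t^*:k(t)\le k\}$. Then $k(t)=0$ on $(0,t_0)$ and $k(t)=k+1$ on $(t_k,t_{k+1})$, which gives both identities.

If $t_k=t^*$, then $t_k>u_{k+1}$. Otherwise every $t\in(t_k,t^*]$ has $k(t)\ge k+1$, so $0<1/(t-u_{k+1})\le\psi_N(t)\le2/t$. Thus $t_k\ge2u_{k+1}>u_{k+1}$.

(iii) If $b_k>0$ and $t\ge2k^2/b_k$, then $u_kv_k\le b_kt/2$ and $0<Q_k(t)\le2t^2$. So (4) is at least $b_k/(2t^2)$. Using the largest such $k\le N$, we get

$$\frac2t-\psi_N(t)\ge\frac1{2t^2}\sum_{1\le k\le N,\ b_kt\ge2k^2}(b_k-b_{k-1}).$$

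Monotone convergence and summation by parts now give

$$\lim_N\Phi_N(2N)\ge\sum_k\frac{(b_k-b_{k-1})b_k}{4k^2}\ge\sum_k\frac{b_k^2-b_{k-1}^2}{8k^2}\ge\frac1{16}\sum_k\frac{b_k^2}{k^3}=\infty.\qquad\blacksquare$$

## 3. Algorithm and Convergence Analysis

### 3.1. The inexact proximal gradient algorithm

We study the algorithm of [1] without its stopping test.

> **Algorithm 1.**
>
> **Step 1.** Choose $\theta\in(0,1)$ and $x^0\in\operatorname{dom}h$. Set $k=0$.
>
> **Step 2.** Receive a vector $g_k$ and compute $J_k=\operatorname{prox}_h(x^k-g_k)$.
>
> **Step 3.** Let $\beta_k$ be the largest $\beta\in\{1,\theta,\theta^2,\dots\}$ such that
> $$F(x^k-\beta(x^k-J_k))\le F(x^k)-\beta[h(x^k)-h(J_k)]-\beta\langle g_k,x^k-J_k\rangle+\tfrac\beta2\|x^k-J_k\|^2.\tag{5}$$
> If there is none, let $\beta_k=0$.
>
> **Step 4.** Set $x^{k+1}=x^k-\beta_k(x^k-J_k)$, increase $k$ by one and return to Step 2.

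The convention $\beta_k=0$ is needed because backtracking with a wrong gradient need not terminate. In all our examples $\beta_k=1$. Write

$$d_0=\operatorname{dist}(x^0,S_*),\quad \delta_k=F(x^k)-F_*,\quad a_k=\delta_k-\delta_{k+1},\quad \varepsilon_k=\|g_k-\nabla f(x^k)\|.$$

The first proposition is essentially Proposition 1 of [1], which follows [2].

**Proposition 1.** For every $k$ and every $z\in\operatorname{dom}h$, we have $a_k\ge0$ and

$$\|x^{k+1}-x^k\|^2\le2\beta_ka_k,\tag{6}$$

$$\|x^{k+1}-z\|^2+2\beta_k[F(x^k)-F(z)]\le\|x^k-z\|^2+2a_k+2\varepsilon_k\|x^k-z\|.\tag{7}$$

**Proof.** Let $w=x^k-J_k$. Since $w-g_k\in\partial h(J_k)$, the number $\sigma=h(x^k)-h(J_k)-\langle w-g_k,w\rangle$ is nonnegative. Test (5) says $a_k\ge\beta_k(\sigma+\frac12\|w\|^2)$, which gives (6). The subgradient inequalities for $f$ at $x^k$ and for $h$ at $J_k$ add up to

$$\langle w,x^k-z\rangle\ge F(x^k)-F(z)-\sigma-\varepsilon_k\|x^k-z\|.$$

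Substituting this into the expansion of $\|x^k-\beta_kw-z\|^2$ gives (7). ∎

For a set $I$ of indices, let $T(I)$, $\Delta(I)$ and $E(I)$ be the sums over $I$ of $\beta_k$, $a_k$ and $\varepsilon_k$. By (6), the steps in $I$ have total length at most $\sqrt{2T(I)\Delta(I)}$. For the net displacement over a long interval, the factor $\sqrt2$ can be removed.

**Proposition 2.** For $I=[i,j)$, with $T,\Delta,E$ taken over $I$,

$$\|x^j-x^i\|\le(\sqrt T+2)\sqrt\Delta+2E.\tag{8}$$

**Proof.** We may assume $T>0$. Let $\tau_k=\sum_{l<k}\beta_l$. For a subinterval $[p,q)$, sum (7) with $z=x^p$. The number $\rho=\max_{p\le l\le q}\|x^l-x^p\|$ then satisfies

$$\rho^2\le X+2E([p,q))\rho,\qquad X:=2\sum_{k=p}^{q-1}(\tau_q-\tau_{k+1}+1)a_k .$$

Hence $\rho\le\sqrt X+2E([p,q))$.

Divide the real line into cells of length $\sqrt T$ with a uniformly random shift, and group the indices $k\in I$ by the cell containing $\tau_{k+1}$. This splits $I$ into at most $\sqrt T+2$ subintervals. In each of them, $\tau_q-\tau_{k+1}$ is at most the distance from $\tau_{k+1}$ to the right end of its cell, which has mean $\sqrt T/2$. So for some shift the numbers $X$ sum to at most $(\sqrt T+2)\Delta$. The triangle and Cauchy–Schwarz inequalities give (8). ∎

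The next estimate says that the steps in $B$ are on average no longer than ordinary steps, wherever $B$ is placed. Its proof raises a threshold through a sequence of levels, in the manner of De Giorgi's iteration.

**Proposition 3.** Suppose $\beta_k\ge\underline\beta$ for all $k\notin B$, where $0<\underline\beta\le1$. There is $C_1=C_1(\underline\beta)$ such that, for every power of two $K$,

$$\sum_{k\in B\cap[2K,4K)}\|x^{k+1}-x^k\|\le C_1\Big(b_{4K}\sqrt{\delta_K/K}+E([K,4K)\setminus B)\Big).\tag{9}$$

**Proof.** We may assume $\delta_K>0$. Put $\alpha=2\delta_K/(\underline\beta K)$. *Mark* an index $k\in[K,4K)$ if $k\in B$, or if the integer part of $E([K,k]\setminus B)/\sqrt\alpha$ increases at $k$. The number $M$ of marked indices satisfies

$$M\le b_{4K}+E([K,4K)\setminus B)/\sqrt\alpha ,$$

and $E(I)\le\sqrt\alpha$ for every interval $I\subset[K,4K)$ without marks. By (6) and Cauchy–Schwarz, it suffices to prove

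$$\sum_{k\in[2K,4K)\text{ marked}}a_k\le C(\underline\beta)\,\alpha M.\tag{10}$$

Assume $M\ge1$, and let $n_*$ be the least power of two exceeding $700^4/\underline\beta^2$. If $K<2n_*M$, then $\delta_K\le n_*\alpha M$ and (10) holds. Otherwise let $\bar n\ge n_*$ be the largest power of two with $2\bar nM\le K$.

*(a) Blocks.* For $n=\bar n,\bar n/2,\dots,n_*$ define thresholds by

$$\alpha_{\bar n}=\alpha,\qquad \alpha_{n/2}=(1+n^{-1/4})\alpha_n.$$

They lie between $\alpha$ and an absolute constant times $\alpha$. Split $[K,4K)$ into consecutive *$n$-blocks* of $n$ indices. A block is *dirty* if it contains a mark. Any other block $I$ is *low* if $\Delta(I)\le\alpha_nT(I)$, and *high* otherwise. For $n>n_*$, a low $n$-block contains a low $(n/2)$-block.

The $\bar n$-blocks in $[K,2K)$ that are not dirty have total $T$ at least $\underline\beta K/2$ and total $\Delta$ at most $\delta_K$. So one of them is low, and $[K,2K)$ contains a low $n$-block for every $n$.

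For a marked $k\in[2K,4K)$, let $I_n(k)$ extend from the end of the last low $n$-block before $k$ through the $n$-block containing $k$. Let $\Omega_n$ be the union of these intervals. It has at most $M$ components. Each component directly follows a low block, contains no low block, and contains a dirty block. Let $U_n$ be the total $T$ of the high $n$-blocks in $\Omega_n$.

*(b) An upper bound for $\Delta(\Omega_n)$.* Put $\omega=1+5/\sqrt{\underline\beta n}\le2$. Let $[i,j)$ be a low block, with sums $T,\Delta,E$. Let $l\ge j$, $r=\|x^j-x^l\|$ and $G=\|x^i-x^j\|\le\sqrt{2T\Delta}$. Summing (7) over the block with $z=x^l$ gives

$$2T(\delta_j-\delta_l)\le2Gr+G^2+2\Delta+2E(r+\sqrt{2T\Delta}).$$

Here $\underline\beta n\le T\le n$, $\Delta\le\alpha_nT$ and $E\le\sqrt{\alpha_n}$. By (8), $G+E\le\sqrt{\alpha_n}(T+2\sqrt T+3)$. Therefore

$$\delta_j-\delta_l\le\omega\sqrt{\alpha_n}\,r+2n\alpha_n.\tag{11}$$

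On a high block $E\le\sqrt{\alpha_n}\le\sqrt\Delta$, so by (8) its displacement is at most $\omega\sqrt{T\Delta}$. On a dirty block the displacement is at most $\sqrt{2n\Delta}$.

Now let $I=[j,l)$ be a component of $\Omega_n$ with $D\ge1$ dirty blocks, whose high blocks have total $T$ equal to $U$. By Cauchy–Schwarz, $r\le\omega\sqrt{(U+2nD)\Delta(I)}$. Inserting this in (11) and using $\sqrt{ab}\le(a+b)/2$ gives

$$\Delta(I)\le\omega^4\alpha_n(U+2nD)+4n\alpha_n.$$

Summing over the components,

$$\Delta(\Omega_n)\le\omega^4\alpha_n(U_n+6nM).\tag{12}$$

*(c) A lower bound for $\Delta(\Omega_n)$.* Let $n>n_*$. Consider an $n$-block $I$ whose two halves are high $(n/2)$-blocks in the same component $I_{n/2}(k)$ of $\Omega_{n/2}$. Then $\Delta(I)>\alpha_{n/2}T(I)$. No low $(n/2)$-block, and hence no low $n$-block, lies between the start of $I$ and $k$. Thus $I$ is a high block of $\Omega_n$.

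These blocks $I$ cover all but at most $3M$ of the high $(n/2)$-blocks of $\Omega_{n/2}$. Indeed, at most $M$ of the latter have a dirty sibling, and at most $2M$ have a sibling outside their component. It follows that

$$\Delta(\Omega_n)\ge\alpha_nU_n+(\alpha_{n/2}-\alpha_n)(U_{n/2}-2nM).\tag{13}$$

*(d) Iteration.* We claim that $U_n\le n^2M$ for all $n$. Initially $U_{\bar n}\le3K<12\bar nM\le\bar n^2M$. Suppose the claim holds for some $n>n_*$. Since $\omega^4-1\le75/\sqrt{\underline\beta n}$, inequalities (12) and (13) give

$$U_{n/2}\le\big(75\underline\beta^{-1/2}n^{7/4}+96n^{5/4}+2n\big)M\le173\,\underline\beta^{-1/2}n^{7/4}M\le(n/2)^2M .$$

This proves the claim. The set $\Omega_{n_*}$ contains every marked index of $[2K,4K)$, so (12) with $n=n_*$ gives (10). ∎

**Theorem 1.** Let $B$ be thin. Suppose that

$$\beta_k\ge\underline\beta>0\quad(k\notin B),\qquad \mathcal E:=\sum_{k\notin B}\varepsilon_k<\infty.\tag{14}$$

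Then, whatever the vectors $g_k$ for $k\in B$, the sequence $\{x^k\}$ converges weakly to a solution and $k\delta_k\to0$. Moreover $k\delta_k\le C(d_0^2+\delta_0+\mathcal E^2)$ for all $k$, where $C$ depends only on $B$ and $\underline\beta$.

**Proof.** Let $\eta_k=\varepsilon_k$ for $k\notin B$ and $\eta_k=\|x^{k+1}-x^k\|$ for $k\in B$. By (6) and (7), every $z\in S_*$ satisfies

$$\|x^{k+1}-z\|^2+2\underline\beta\,\mathbf 1_{k\notin B}\,\delta_k\le\|x^k-z\|^2+2a_k+2\eta_k\|x^k-z\|.\tag{15}$$

Take $z$ nearest to $x^0$ and define $V_k\ge0$ by

$$V_k^2=\|x^k-z\|^2+2\delta_k+2\underline\beta\sum_{j<k,\ j\notin B}\delta_j.$$

Then $V_{k+1}\le V_k+\eta_k$, so $V_k\le R_k:=V_0+\sum_{j<k}\eta_j$.

Put $\rho_i=2^{-i}b_{2^i}$. Thinness gives $\sum\rho_i^2<\infty$. Fix $\kappa\in(0,1/4]$ with $4C_1\kappa\sqrt{2/\underline\beta}\le1/2$, and fix $i_0\ge1$ with $\sum_{i\ge i_0}\rho_i^2\le\kappa^2$. For $i\ge i_0$, at least $2^{i-2}$ indices of $[2^{i-1},2^i)$ lie outside $B$. Since $\delta_k$ is nonincreasing,

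$$\sum_{i=i_0}^p2^i\delta_{2^i}\le2R_{2^p}^2/\underline\beta.\tag{16}$$

The first $2^{i_0+1}$ steps have total length at most $\sqrt{2^{i_0+2}\delta_0}$. Applying (9) with $K=2^i$ for $i_0\le i\le p$, we obtain

$$R_{2^{p+2}}\le V_0+\sqrt{2^{i_0+2}\delta_0}+(1+2C_1)\mathcal E+4C_1\sum_{i=i_0}^p\rho_{i+2}\sqrt{2^i\delta_{2^i}} .$$

By Cauchy–Schwarz and (16), the last term is at most $\frac12R_{2^{p+2}}$. Hence $\sup_kR_k\le C(d_0+\sqrt{\delta_0}+\mathcal E)$. Now (16) and the monotonicity of $\delta_k$ give both statements about $k\delta_k$.

The iterates are bounded, and $\sum a_k$ and $\sum\eta_k$ are finite. Every weak cluster point is a solution, because $\delta_k\to0$ and $F$ is weakly lower semicontinuous. Lemma 2 and (15) complete the proof. ∎

### 3.2. The exact convergence rate of Algorithm 1

Let $0\notin B$ and $N\ge1$. Define $W_B(N)$ as the supremum of $\delta_N/d_0^2$ over all dimensions $m$, all problems (1) on $\mathbb R^m$ with $\nabla f$ 1-Lipschitz on $\mathbb R^m$, and all runs with $d_0>0$ and $g_k=\nabla f(x^k)$ for $k\notin B$. In such runs $\beta_k=1$ for $k\notin B$, by the descent lemma.

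**Theorem 2.** With the notation of Definition 2,

$$W_B(N)=\max_{t\ge u_N}\ \frac{t-u_N}{t^2}\,e^{\Phi_N(t)}.\tag{17}$$

The value is attained in $\mathbb R^{N+1}$, with $f$ linear and $h$ the indicator function of the nonnegative orthant.

For $B=\emptyset$ we have $\Phi_N=0$, and (17) is the known value $1/(4N)$. For $B=\{1\}$ it gives $W_B(3)=(3-\sqrt5)/6>1/8$. Thus one wrong gradient that passes the line search can be worse than a skipped iteration.

We first construct the extremal example. It also covers failures that arrive earlier than planned, which Corollary 1 will need.

**Proposition 4.** Let $0\notin B$ and $t^*>u_N$. There are $c,x^0\in\mathbb R_+^{N+1}$ with $\|c\|\le1$ and $\|x^0\|=d_0=1$ such that the following holds for $f=\langle c,\cdot\rangle$ and $h$ the indicator function of $\mathbb R^{N+1}_+$. For any set $B'$ of iterations one can choose $g_k$, using only $B'\cap[0,k]$, so that:

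- $g_k=c$ for $k\notin B'$, and $\varepsilon_k\le1$ and $\beta_k=1$ for all $k$;
- if $|B'\cap[0,k)|\ge b_k$ for all $k\le N$, then

$$\delta_N=(t^*-u_N)\Psi_N(t^*),\qquad\|x^N\|^2=(t^*-u_N)^2\Psi_N(t^*).\tag{18}$$

**Proof.** Take $t_0,\dots,t_N$ from Lemma 3(ii). Put $P_k^2=\Psi_N(t_k)$ and $\nu_k=t_k+b_k$, so that $\nu_k>k$. Define

$$A_0=1,\qquad z_k=A_k/\nu_k,\qquad A_{k+1}=A_k+\mathbf 1_{k\in B}\,z_k .$$

For $1\le i\le N$ set

$$c_i=\sqrt{P_{i-1}^2-P_i^2},\quad y_i=\frac i{A_i},\qquad\text{and}\qquad c_{N+1}=P_N,\quad y_{N+1}=\frac{\nu_N}{A_N}.$$

Let $x^0_i=c_iy_i$. Since $\nu_k>k$, we have $1=y_1<\dots<y_{N+1}$, and $z_ky_i<1$ for $i\le k$.

For $0\le k\le N$ we claim

$$\sum_{i>k}c_i^2=P_k^2,\qquad\sum_{i>k}c_i^2y_i^2=P_k^2/z_k^2.\tag{19}$$

The first sum telescopes, and the second identity holds for $k=N$. For $k<N$ we have $1/z_k=(t_k+b_{k+1})/A_{k+1}$, whether or not $k\in B$. Dividing (3) by $A_{k+1}^2$ therefore gives

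$$P_k^2(z_k^{-2}-y_{k+1}^2)=P_{k+1}^2(z_{k+1}^{-2}-y_{k+1}^2),$$

and (19) follows by backward induction. In particular $\|x^0\|^2=\Psi_N(t_0)t_0^2=1$ and $\|c\|=1/t_0\le1$. The solution nearest to $x^0$ is $0$.

Let $k_1<\dots<k_p$ list $B\cap[0,N)$, and let $k'_1<k'_2<\cdots$ list $B'$. At iteration $k'_j$ supply the vector $c-z_{k_j}x^0$, provided $j\le p$ and $k'_i\le k_i$ for all $i\le j$. Its error is $z_{k_j}<1$. At every other iteration supply $c$.

We show by induction that all unit steps are accepted and that

$$x^l=(Ax^0-lc)_+,\tag{20}$$

where $A$ is $1$ plus the sum of the numbers $z_{k_j}$ used before iteration $l$. An exact step clearly preserves (20). Suppose instead that $g=c-z_kx^0$ is supplied at iteration $l\le k$, so that $A=A_k$. With $w=x^l-J_l$, test (5) at $\beta=1$ reads

$$\sum_i\big(\tfrac12w_i^2+z_kx_i^0w_i\big)\ge0.\tag{21}$$

For $i\le k$ we have $g_i=c_i(1-z_ky_i)\ge0$. Hence $(J_l)_i=c_i(A_{k+1}y_i-l-1)_+$ and $w_i\ge0$, so these terms of (21) are nonnegative.

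For $i>k$ we have $A_ky_i\ge l$ and $A_{k+1}y_i\ge l+1$, so no truncation occurs. Then $(J_l)_i=c_i(A_{k+1}y_i-l-1)$ and $w_i=c_i(1-z_ky_i)$. These terms of (21) equal $\frac12c_i^2(1-z_k^2y_i^2)$, and by (19) their sum is zero. So (21) holds and (20) is preserved.

Under the counting condition, all $p$ perturbations are used before iteration $N$. Then $x^N=(A_Nx^0-Nc)_+$. Its only nonzero coordinate is the last one, which equals $P_N(\nu_N-N)=P_N(t^*-u_N)$. This proves (18). ∎

**Proof of Theorem 2.** The maximum in (17) is attained at some $t^*>u_N$, because $\Phi_N$ is bounded. Proposition 4 with $B'=B$ gives the lower bound.

For the upper bound, translate the solution nearest to $x^0$ to the origin. We may assume $\delta_N>0$.

*Exact steps.* We use the refined descent inequality of Teboulle and Vaisbourd [9], and recall its derivation. For $k\notin B$ put

$$w=x^k-x^{k+1},\qquad s^+=w-\nabla f(x^k)+\nabla f(x^{k+1})\in\partial F(x^{k+1}).$$

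Add the subgradient inequalities for $f$ at $x^k$ and for $h$ at $x^{k+1}$ to Lemma 1 with $(x,y)=(x^k,x^{k+1})$. After completing squares, this gives for every $z$

$$2F(x^{k+1})+\|x^{k+1}-z\|^2+\|s^+\|^2\le2F(z)+\|x^k-z\|^2.\tag{22}$$

Lemma 1 also gives $\|s^+\|\le\|w\|$. Taking $z=x^k$ and then $z=0$ in (22), we obtain

$$a_k\ge\|s^+\|\,\|w\|\ge\|s^+\|^2,\tag{23}$$

$$\|x^{k+1}\|^2+2(k+1)\delta_{k+1}\le\|x^k\|^2+2k\delta_k-(2k+1)\|s^+\|^2.\tag{24}$$

For $k<N$ we have $s^+\ne0$, since $\delta_N>0$.

*The invariant.* Write $P(t)=d_0\sqrt{\Psi_N(t)}$. We show that for each $1\le k\le N$ there are $t\ge u_k$ and an affine function $\ell\le F-F_*$, with gradient $s$, such that $\|s\|\le P(t)$ and

$$L_k:=\|x^k\|^2+2k\delta_k+2\mu S_k\le P(t)^2Q_k(t).\tag{25}$$

Here $\mu=t-u_k$ and $S_k=\delta_k-\ell(x^k)\ge0$, so that $Q_k(t)=\mu(\mu+2k)$.

Since $\ell(0)\le0$, we have $\langle s,x^k\rangle\ge\delta_k-S_k$. Thus (25) implies

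$$2(k+\mu)\delta_k+\|\mu s-x^k\|^2\le L_k+\mu^2P(t)^2\le2\mu(k+\mu)P(t)^2.\tag{26}$$

For $k=N$ this gives $\delta_N\le(t-u_N)d_0^2\Psi_N(t)$, the desired bound. It remains to prove (25) by induction.

*Case 1: $k\in B$.* Keep $t$ and $\ell$, so that $\mu$ is unchanged. With $w=x^k-x^{k+1}$ we have $S_{k+1}=S_k-a_k+\langle s,w\rangle$ and $2a_k\ge\|w\|^2$. Hence, by (26),

$$\begin{aligned}L_{k+1}&\le L_k+2\delta_k+2\langle\mu s-x^k,w\rangle-(k+\mu)\|w\|^2\\&\le L_k+2\delta_k+\frac{\|\mu s-x^k\|^2}{k+\mu}\le L_k+2\mu P(t)^2 .\end{aligned}$$

Since $Q_{k+1}(t)=Q_k(t)+2\mu$, this proves (25) for $k+1$.

*Case 2: $k\notin B$.* If $k\ge1$ and $\|s^+\|\ge P(t)$, keep $t$ and $\ell$. Then (23) gives $S_{k+1}\le S_k$.

If $k\ge1$ and $\|s^+\|<P(t)$, increase $t$ until $P(t)=\|s^+\|$. By Lemma 3(i), the inequality $\|x^k\|^2+2k\delta_k\le P(t)^2Q_k(t)$ remains true. If $k=0$, this inequality holds for every $t>0$, and we again choose $t$ with $P(t)=\|s^+\|$. In both situations take $\ell(z)=\delta_{k+1}+\langle s^+,z-x^{k+1}\rangle$, so that $S_{k+1}=0$.

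With the current value of $\mu=t-u_k$, inequality (24) gives in every situation

$$\|x^{k+1}\|^2+2(k+1)\delta_{k+1}+2\mu S_{k+1}\le P(t)^2(\mu-1)(\mu+2k+1).$$

The left side is nonnegative, so $\mu\ge1$, that is, $t\ge u_{k+1}$. The right side is $P(t)^2Q_{k+1}(t)$. Replacing $\mu$ by $\mu-1$ on the left proves (25) for $k+1$. ∎

### 3.3. Lower bounds for Algorithm 1

We now show that Theorem 1 covers every set it possibly can.

**Theorem 3.**

(i) If $0\notin B$, then $\sup_NNW_B(N)<\infty$ if and only if $B$ is thin.

(ii) If $B$ is not thin, there are a problem (1) in $\ell^2$ with linear $f$, and a run of Algorithm 1, such that $\beta_k=1$ for all $k$, $\varepsilon_k=0$ for $k\notin B$, and

$$\limsup_k\|x^k\|=\infty,\qquad\limsup_kk\delta_k=\infty.\tag{27}$$

**Proof.** For $t^*=2N$, formula (18) gives

$$N\delta_N\ge\tfrac14e^{\Phi_N(2N)},\qquad\|x^N\|^2\ge\tfrac14e^{\Phi_N(2N)}.\tag{28}$$

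(i) If $B$ is not thin, then $NW_B(N)\to\infty$ by (28) and Lemma 3(iii). If $B$ is thin, apply Theorem 1 to the run started at $x^1$. By (22), that point satisfies $\operatorname{dist}(x^1,S_*)^2+2\delta_1\le d_0^2$.

(ii) We may remove $0$ from $B$. For $j\ge1$ choose increasing $N_j$ with $e^{\Phi_{N_j}(2N_j)}\ge16^j$. Take the example of Proposition 4 with $N=N_j$ and $t^*=2N_j$, and multiply its $c$, $x^0$ and $g_k$ by $2^{-j}$. Place these examples on disjoint groups of coordinates. The resulting vectors $c$, $x^0$ and $g_k$ lie in $\ell^2$.

Let $f=\langle c,\cdot\rangle$ and let $h$ be the indicator function of the nonnegative cone. The proximal map acts on each group separately, and (5) at $\beta=1$ is the sum of the tests for the groups. So all unit steps are accepted. By (28), both $N_j\delta_{N_j}$ and $\|x^{N_j}\|^2$ are at least $4^{j-1}$. ∎

The next corollary determines what a guarantee of accuracy with probability $1-\lambda_k$ can imply by itself.

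**Corollary 1.** Let $\lambda_k\in[0,1]$ and $\Lambda_k=\sum_{j<k}\lambda_j$.

(i) Suppose $\sum\Lambda_k^2/k^3<\infty$. If $B$ is random, the probability of $k\in B$ given the past is at most $\lambda_k$, and (14) holds almost surely, then almost surely $\{x^k\}$ converges weakly to a solution and $\delta_k=o(1/k)$.

(ii) Suppose $\sum\Lambda_k^2/k^3=\infty$, and let the events $k\in B$ be independent with probabilities $\lambda_k$. Then there are a fixed problem in $\ell^2$ and a nonanticipating choice of $g_k$, exact outside $B$, such that all $\beta_k=1$ and (27) holds almost surely.

For nonincreasing $\lambda_k$, the series converges if and only if $\sum_{k\ge1}\lambda_k^2/k<\infty$.

**Proof.** (i) We have $\mathbb E\,b_k^2\le\Lambda_k+\Lambda_k^2$ and $\Lambda_k\le k$. So $B$ is almost surely thin, and Theorem 1 applies to each sample path.

(ii) For $j\ge1$ let $B_j$ be the deterministic set with counting function $\lfloor(\Lambda_k/2-j)_+\rfloor$. It omits $0$ and is not thin. Repeat the construction of Theorem 3(ii), building the $j$-th group for $B_j$ and running the rule of Proposition 4 with $B'=B$. Since $\Lambda_k\to\infty$, the strong law for independent events gives $b_k/\Lambda_k\to1$ almost surely. Hence almost surely the counting condition of Proposition 4 holds in all groups with $j$ large, and (27) follows.

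The last statement follows from $k^2\lambda_k^2\le\Lambda_k^2\le k\sum_{j<k}\lambda_j^2$. ∎

**Corollary 2.** Let $0<\lambda<1$ and $\gamma=\sqrt{1-\lambda^2}$. If $b_k\le\lambda k$ for all $k$, then $W_B(N)\le((1-\lambda)N)^{-\gamma}$. If $b_k=\lfloor\lambda k\rfloor$ for all $k$, then also $W_B(N)\ge c_\lambda N^{-\gamma}$ for some $c_\lambda>0$.

**Proof.** If $b_k\le\lambda k$, then $(1+\lambda)(t-u_k)+(1-\lambda)(t+v_k)\le2t$. By Cauchy–Schwarz,

$$\psi_N(t)\ge\frac{(\sqrt{1+\lambda}+\sqrt{1-\lambda})^2}{2t}=\frac{1+\gamma}t.$$

So $e^{\Phi_N(t)}\le t^{1-\gamma}$ for $t\ge1$, and (17) gives $W_B(N)\le u_N^{-\gamma}\le((1-\lambda)N)^{-\gamma}$.

For the lower bound, let $\kappa\in(0,1/(1-\lambda))$ solve

$$\frac{1+(1+\lambda)\kappa}{1-(1-\lambda)\kappa}=\sqrt{\frac{1+\lambda}{1-\lambda}},$$

which is the equality case of the inequality just used. Taking $k=\lfloor\kappa t\rfloor$ in (2) gives $\psi_N(t)\le(1+\gamma)/t+O_\lambda(t^{-2})$ for all sufficiently large $t\le N/\kappa$. Therefore $\Phi_N(2N)\ge(1-\gamma)\ln N-O_\lambda(1)$, and (28) finishes the proof. ∎

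**Remark.** Up to a factor of four, these lower bounds also hold for smooth problems with $h=0$. In Proposition 4 replace $F$ by the Huber function $f(x)=\sum_i\varphi_i(x_i)$, where $\varphi_i(\xi)=\xi^2/2$ for $|\xi|\le c_i$ and $\varphi_i(\xi)=c_i|\xi|-c_i^2/2$ otherwise. Start from $x^0+c$, which has norm at most $2$, and follow the points $(Ax^0-(l-1)c)_+$. Exact steps preserve this form. At a perturbed step supply the difference $g$ of consecutive points. The test is then $f(x)-f(x-g)-\frac12\|g\|^2\ge0$. The coordinates $i>k$ stay in the linear region and again contribute $\frac12c_i^2(1-z_k^2y_i^2)$. The others have $0\le g_i\le\min\{c_i,x_i\}$ and contribute nonnegative amounts. The final value and norm are at least those in (18).

## 4. Conclusion

For the inexact proximal gradient algorithm with line search, the conditions on errors and step sizes can be dropped on a set $B$, keeping a dimension-free guarantee, exactly when $\sum b_k^2/k^3<\infty$. For 1-Lipschitz gradients that are exact outside $B$, with $0\notin B$, formula (17) gives the worst case for every pattern of failures and every number of steps. Two questions remain open here: the exact constant when accurate iterations must backtrack, and the worst case in a fixed dimension.
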